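# Predictability of Stochastic Choice from Menus of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which stochastic choice models can be predicted from one choice per individual, with a sample size that does not depend on the number of alternatives. Finite VC dimension is not enough. We introduce the masking dimension and show that a random preference model is predictable if and only if this dimension is finite at every scale. We then find the exact boundary for the standard models. Random linear preferences are predictable if and only if there are at most four characteristics, and spatial voting is predictable if and only if there are at most three dimensions.

**Keywords:** Statistical Learning; Stochastic Choice; Random Coefficients; DS dimension; Planar Graphs

**2010 Mathematics Subject Classification:** 62G05; 68Q32; 91B06

## 1 Introduction

A retailer sees each customer choose once, from an assortment that is large and changes between customers. It wants to predict market shares in new assortments. The paper *Prediction and Stochastic Choice* (henceforth PSC) treats this as a distribution-free learning problem and asks which models of choice make such prediction possible. For a fixed number of alternatives, it shows that a population is predictable whenever the preferences of its members come from a class of finite VC dimension. It also proves a partial converse.

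The sample size in PSC grows with the number of alternatives. For a single individual, that growth can be avoided under the same VC assumption (Lemma 4.1). We ask when it can be avoided for a heterogeneous population, and we prove two results.

The first is a characterisation. For an arbitrary class of choice rules, rational or not, there are only two obstacles to prediction (Theorem 3.1). One is that a single individual cannot be learned. The other we call *masking*: the shares in many menus can be moved independently, while a choice from one menu reveals almost nothing about the movements in the others. The two corresponding dimensions determine the sample complexity up to a polynomial and a change of scale. For classes of preferences, masking alone decides predictability (Theorem 4.1).

The second result says exactly when masking occurs in the standard models (Theorem 4.2 and its applications). The distribution of tastes is unrestricted throughout.

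| Random preference model | Predictable for all menu sizes if and only if |
|---|---|
| Linear utility in $k$ characteristics | $k\le 4$ |
| Ideal points in $\mathbb R^r$ | $r\le 3$ |
| Expected utility with $q$ prizes | $q\le 5$ |
| Cobb–Douglas utility with $k$ goods | $k\le 4$ |

All of these models have finite VC dimension on both sides of the boundary. The boundary comes from planarity. For a three-dimensional space of tastes, masking on a large scale would produce a planar graph of minimum degree six.

**Related Literature** With two alternatives, the problem is that of learning probabilistic concepts, which is governed by the fat-shattering dimension (Kearns and Schapire [1994], Alon et al. [1997]). For larger menus, the bounds of PSC and of Aouad and Désir [2022] grow polynomially with menu size. Kalai [2003] and Basu and Echenique [2020] study deterministic choice. With unboundedly many labels, classification is characterised by the DS dimension (Daniely and Shalev-Shwartz [2014], Brukhim et al. [2022]), and Pabbaraju [2026] found its optimal sample complexity. Our results show that this dimension does not characterise the prediction of probabilities for mixtures. We know of no earlier characterisation for that problem, or of the boundary in the table.

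Several of our tools come from earlier work. Running a learner on all subsamples, and reducing to short lists of labels, follow Hopkins et al. [2022] and Cohen et al. [2025]. Approximating a population by a few sampled members is Maurey's argument, used for choice models by Farias et al. [2013]. Lemma 3.1 adapts the pinning argument of Montanari [2008] and Raghavendra and Tan [2012]. Lemma 4.1 adapts the compression scheme of Moran and Yehudayoff [2016].

Our negative example uses dyadic rectangles represented by halfspaces in $\mathbb R^4$, as in the work of Pach and Tardos [2013] on $\varepsilon$-nets. Sparse and planar graphs for halfspaces in $\mathbb R^3$ appear in Pyrga and Ray [2008] and Mustafa and Ray [2010]. Aronov et al. [2025] and Bae et al. [2025] bound the complexity of arrangements of coloured halfspaces. We need a different kind of statement, Lemma 4.2, in which one halfspace through a point gives a short list containing all of the point's colours.

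Section 2 sets up the model. Section 3 proves the characterisation, and Section 4 applies it to preferences. The lemmas are proved in the appendix.

## 2 Model

Let $X$ be a measurable space of menus. Menu $x$ offers the alternatives $A(x)=\{1,\dots,m(x)\}$. Each $m(x)$ is finite, but there need be no common bound. A *choice rule* is a measurable map $h$ with $h(x)\in A(x)$. The *table* of a nonempty class $\mathcal H$ of choice rules on $x_1,\dots,x_n$ is the finite set
$$\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}.$$
We assume that $m(x)$ and the tables depend measurably on the menus. This holds if $X$ is countable and discrete. It holds for the models in the introduction by the Tarski–Seidenberg theorem.

We write $[N]=\{1,\dots,N\}$. The letter $C$ denotes an absolute constant whose value may change.

### 2.1 Data Generating Process

A *population* is a probability measure $\mu$ on $\mathcal H$, on a $\sigma$-algebra for which $h(x)$ is jointly measurable. Its choice probabilities are
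$$\sigma_a(x)=\mu\{h:h(x)=a\}.$$
The model $\Sigma_{\mathcal H}$ consists of all such functions $\sigma$. The analyst sees independent pairs $(x_i,y_i)$, where $x_i$ has an unknown distribution $\pi$ and $y_i$ is drawn from $\sigma(x_i)$.

### 2.2 Prediction

A *prediction method* measurably assigns to the data and a menu $x$ a probability vector $\hat\sigma(x)$ on $A(x)$. Unlike PSC, we allow $\hat\sigma\notin\Sigma_{\mathcal H}$. With unboundedly many alternatives, such freedom is needed even for deterministic rules (Daniely and Shalev-Shwartz [2014]).

**Definition 2.1.** The *sample complexity* $n_{\mathcal H}(\varepsilon)$ is the least $n$ for which some method using $n$ observations satisfies
$$\mathbb E\int\|\hat\sigma(x)-\sigma(x)\|_2^2\,d\pi(x)\le\varepsilon^2\qquad\text{for all }\pi\text{ and }\mu.$$
The model is *predictable* if $n_{\mathcal H}(\varepsilon)<\infty$ for all $\varepsilon>0$.

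The loss is the divergence of the quadratic scoring rule. It is bounded, so predictability is equivalent to the usual $(\varepsilon,\delta)$ requirement. It is also convex, so a randomised method can be replaced by its average.

## 3 Consistent prediction methods

### 3.1 Dimensions

A *pseudo-cube* of dimension $N$ is a finite nonempty set $F\subset\mathbb N^N$ such that, for all $y\in F$ and $i\in[N]$, some member of $F$ differs from $y$ in coordinate $i$ and nowhere else. By induction, $|F|\ge2^N$. The dimension $DS(\mathcal H)$ is the supremum of the $N$ for which a table on $N$ menus contains a pseudo-cube. We use the following known result.

**Proposition 3.1** (Daniely and Shalev-Shwartz [2014], Pabbaraju [2026]). *There is an absolute constant $C_0$ with the following property. Let $DS(\mathcal H)=d$. Given $k$ i.i.d. menus labelled by any $h\in\mathcal H$, the one-inclusion predictor errs on a fresh menu with probability at most $C_0(d+1)/(k+1)$.*

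This predictor uses only the observed choices and the table on the $k+1$ menus, taken in random order. It is therefore measurable.

The second dimension concerns populations.

**Definition 3.1.** Menus $x_1,\dots,x_N$ are *$\varepsilon$-masked* if there are alternatives $a_i\in A(x_i)$ and a finitely supported random pair $(h,S)\in\mathcal H\times\{-1,1\}^N$ such that, for every $i$:

- **(M1)** $\mathbb E\big[S_i\,\mathbf 1\{h(x_i)=a_i\}\big]\ge\varepsilon$.
- **(M2)** The law of $(h(x_i),S_i,S_{-i})$ changes by at most $1/N$ in total variation when $S_{-i}=(S_j)_{j\ne i}$ is replaced by fresh independent uniform signs.

The *masking dimension* $M_\varepsilon(\mathcal H)$ is the supremum of such $N$, or zero if there are none.

One can think of $S$ as indexing $2^N$ possible populations. By (M1), the sign $S_i$ moves the share of $a_i$ in menu $i$. By (M2), a choice from menu $i$ says almost nothing about the other signs. Condition (M2) involves the whole choice. A customer who rejects $a_i$ shows which rival she prefers, and in a large menu this can reveal a great deal.

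### 3.2 Dimension and Sample Complexity

**Theorem 3.1.** *The model $\Sigma_{\mathcal H}$ is predictable if and only if $DS(\mathcal H)<\infty$ and $M_\varepsilon(\mathcal H)<\infty$ for every $\varepsilon>0$. More precisely, let $d=DS(\mathcal H)$ and $0<\varepsilon<1/2$. Then*
$$\max\Big\{\frac d2,\ \frac{\varepsilon M_{2\varepsilon}(\mathcal H)-2}{5}\Big\}\ \le\ n_{\mathcal H}(\varepsilon)\ \le\ \Big(\frac{d+M_{\varepsilon^4/80}(\mathcal H)+2}{\varepsilon}\Big)^{C}.$$

The upper bound rests on a lemma about finitely many known menus. Fix $x_1,\dots,x_n$ and $a_j\in A(x_j)$, and put $p_j=\sigma_{a_j}(x_j)$. An *enriched observation* is a triple $(j,y,\theta)$. Here $j$ is uniform on $[n]$ and, given $j$, the variables $y\sim\sigma(x_j)$ and $\theta\sim\mathrm{Bernoulli}(p_j)$ are independent.

**Lemma 3.1.** *Let $0<\tau<1$, $N\ge2$ and $M_{\tau/2}(\mathcal H)<N$. There is $T\le10N^5/\tau^4$, depending only on $N$ and $\tau$, and an estimator $\hat p\in[0,1]^n$ based on $T$ enriched observations, such that*
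$$\mathbb E\,\frac1n\sum_j(\hat p_j-p_j)^2\le\tau$$
*for every population. The choice of estimator depends only on the table and on $(a_j)$.*

*Proof of Theorem 3.1.* We begin with the lower bounds.

Take a pseudo-cube on $N$ menus. Let $\pi$ be uniform on these menus, and let the population consist of one uniformly chosen member of the pseudo-cube. If $n\le N/2$, the test menu is unobserved with probability at least $1/2$. Given all other coordinates, the choice there is uniform on at least two values, so the expected squared error is at least $1/2$. The risk is thus at least $1/4>\varepsilon^2$.

Next, let $N\ge2$ menus be $2\varepsilon$-masked by $(h,S)$. Draw $S$, let the population be the conditional law of $h$ given $S$, and sample menu indices uniformly.

We modify this experiment in two stages. First, a choice from menu $j$ is drawn from the law of $h(x_j)$ given $S_j$ alone. By (M2) and its marginal on $S$, this changes the joint law of $S$ and the data by at most $2/N$ per observation. Second, fix $i$ and some $j\ne i$, and make $S_{-j}$ uniform and independent of $S_j$. This costs a further $1/N$.

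In the modified experiment, $S_i$ is a uniform sign independent of the data, unless index $i$ is sampled. Hence, in the original experiment,
$$\mathbb E\big[S_i\hat\sigma_{a_i}(x_i)\big]\le\frac{2(2n+1)}N+\frac nN=\frac{5n+2}N.$$
By (M1), $\mathbb E[S_i\sigma_{a_i}(x_i)]\ge2\varepsilon$. If the risk is at most $\varepsilon^2$, averaging over $i$ and applying Cauchy–Schwarz gives $2\varepsilon-(5n+2)/N\le\varepsilon$. This is the second lower bound.

For the upper bound, put
$$K=\lceil4/\varepsilon^2\rceil,\qquad\tau=\varepsilon^4/40,\qquad N=M_{\tau/2}(\mathcal H)+2,$$
and take $T$ from Lemma 3.1. We use three independent samples.

*Step 1: finding the popular alternatives.* The first sample has size $n_1=\lceil4KC_0(d+1)/\varepsilon^2\rceil$. For each $I\subset[n_1]$, let $f_I$ be the predictor of Proposition 3.1 trained on the observations in $I$. Set $f_I\equiv1$ if no rule fits them.

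Fix $h\in\mathcal H$, and let $I(h)=\{i:y_i=h(x_i)\}$ and $\alpha=\int\sigma_{h(x)}(x)\,d\pi$. The size of $I(h)$ is $\mathrm{Binomial}(n_1,\alpha)$. If $\alpha>0$, then given $I(h)$, its menus are i.i.d. with density $\sigma_{h(x)}(x)/\alpha$ relative to $\pi$. Since $\alpha\,\mathbb E(|I(h)|+1)^{-1}\le(n_1+1)^{-1}$, we obtain
$$\mathbb E\int\sigma_{h(x)}(x)\,\mathbf 1\{f_{I(h)}(x)\ne h(x)\}\,d\pi\le\frac{C_0(d+1)}{n_1+1}\le\frac{\varepsilon^2}{4K}.$$

For the analysis only, draw $h_1,\dots,h_K$ independently from $\mu$, and put $f_r=f_{I(h_r)}$. An alternative missing from $f_1(x),\dots,f_K(x)$ is either missing from $h_1(x),\dots,h_K(x)$, or equals some $h_r(x)\ne f_r(x)$. Since $\sum_a\sigma_a^2(1-\sigma_a)^K\le1/K$, it follows that
$$\mathbb E\int\sum_{a\notin\{f_1(x),\dots,f_K(x)\}}\sigma_a(x)^2\,d\pi\le\frac{\varepsilon^2}2.\tag{3.1}$$

*Step 2: estimating their shares.* Let $n_2=\lceil(T+1)^2/\tau\rceil$. The second sample has size $n_2-1$. Draw $J,j_1,\dots,j_T$ independently and uniformly from $[n_2]$. For a choice rule $f$ and a string $b\in\{0,1\}^T$, define $g_{f,b}(x)$ as follows.

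Insert $x$ at position $J$ in the sample, obtaining menus $x_1,\dots,x_{n_2}$, and put $a_j=f(x_j)$. If $J,j_1,\dots,j_T$ are distinct, give the triples $(j_s,y_{j_s},b_s)$ to the estimator of Lemma 3.1 and return $\hat p_J$. Otherwise return zero.

Suppose that, when the indices are distinct, the $b_s$ are drawn independently with means $\sigma_{f(x_{j_s})}(x_{j_s})$. These draws do not involve $x$. If $x\sim\pi$, the $n_2$ menus are i.i.d. and independent of the indices. Given the menus and distinct indices, the triples are distributed as enriched observations. Therefore
$$\mathbb E\int\big(g_{f,b}(x)-\sigma_{f(x)}(x)\big)^2d\pi\le\tau+\frac{(T+1)^2}{n_2}\le2\tau.\tag{3.2}$$

*Step 3: selection.* Every choice of sets $I_1,\dots,I_K$ and strings $b^1,\dots,b^K$ gives a candidate. At $x$, it assigns to $a$ the value $g_{f_{I_r},b^r}(x)$ for the first $r$ with $f_{I_r}(x)=a$, and zero if there is no such $r$. This vector is then projected onto the simplex, which cannot increase its error.

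There are at most $2^{K(n_1+T)}$ candidates. By (3.1) and (3.2), the best one has expected loss at most $\varepsilon^2/2+2K\tau\le3\varepsilon^2/4$.

On a third sample of size $n_3$, choose the candidate $q$ with the highest average quadratic score $2q_y(x)-\|q(x)\|_2^2$. This score lies in $[-1,1]$, and its mean is a constant minus the loss of $q$. By Hoeffding's inequality, selection adds at most $C\sqrt{K(n_1+T)/n_3}$ to the expected loss. This is at most $\varepsilon^2/4$ for some $n_3=O(K(n_1+T)/\varepsilon^4)$. The total $n_1+n_2+n_3$ satisfies the stated bound. ∎

## 4 Stochastic Choice Models

### 4.1 Stochastic Preferences

Let $\mathcal P$ be a class of complete and transitive relations on a set $Y$. A menu is now any nonempty finite list of distinct members of $Y$. Each preference chooses the first of its best alternatives. We identify $\mathcal P$ with the resulting class of choice rules.

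We say that $a$ *beats* $b$ if $a$ is chosen from the sublist consisting of these two. An alternative is chosen exactly when it beats every other one. As in PSC, $VC(\mathcal P)$ is the VC dimension of the relations, viewed as subsets of $Y\times Y$.

**Lemma 4.1.** *If $VC(\mathcal P)<\infty$, then $DS(\mathcal P)<\infty$.*

**Theorem 4.1.** *The model $\Sigma_{\mathcal P}$ is predictable if and only if $M_\varepsilon(\mathcal P)<\infty$ for every $\varepsilon>0$.*

*Proof.* Suppose $N$ pairs are shattered. Draw $S$ uniformly, and take a preference that chooses the first member of pair $i$ exactly when $S_i=1$. This shows that the pairs are $\frac12$-masked. Hence $VC(\mathcal P)\le M_{1/2}(\mathcal P)$. Now apply Lemma 4.1 and Theorem 3.1. ∎

*Linear preferences* on $\mathbb R^k$ have utilities $y\mapsto v\cdot y$, with $v\in\mathbb R^k$. *Euclidean preferences* on $\mathbb R^r$ have utilities $y\mapsto-\|y-v\|_2^2$, with $v\in\mathbb R^r$. Up to a term free of $y$, the latter equals
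$$(v,1)\cdot(2y,-\|y\|_2^2).\tag{4.1}$$
Thus every Euclidean table in dimension $r$ is contained in a linear table in dimension $r+1$.

**Theorem 4.2.** *Random linear preferences on $\mathbb R^k$ are predictable if and only if $k\le4$. Random Euclidean preferences on $\mathbb R^r$ are predictable if and only if $r\le3$. In the predictable cases, the sample complexity is at most $\exp(\varepsilon^{-C})$ for $0<\varepsilon<1/2$.*

We prove the positive half here and the negative half in Section 4.2. The geometric input is the following lemma.

A *coloured system* consists of a finite set of points in $\mathbb R^3$ and a finite indexed family of open halfspaces, each with a colour. Let $B(v)$ be the set of colours of the halfspaces that contain $v$. For each point $v$ and each $c\in B(v)$, one halfspace $D_c(v)$ of colour $c$ containing $v$ is *designated*. The designation is arbitrary.

**Lemma 4.2.** *Let $t\ge1$ and $0<\beta<1$. In a coloured system, let $\nu$ be a measure of mass at most one on points with $1\le|B(v)|\le t$. One can assign to each halfspace $D$ a list $G(D)$ of at most $(2t)^{Ct}/\beta$ colours so that, outside a set of $\nu$-measure at most $\beta$,*
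$$B(v)\subset G(D_c(v))\quad\text{for some }c\in B(v).$$

The list size depends neither on the number of colours nor on the number of halfspaces. In our application, colours are menus and designated halfspaces are observed choices.

**Proposition 4.1.** *For linear preferences on $\mathbb R^4$ and $0<\varepsilon<1$,*
$$M_\varepsilon\le\exp\big(C\varepsilon^{-2}\log^2(2/\varepsilon)\big).$$

*Proof.* Let $x_1,\dots,x_N$ be $\varepsilon$-masked by $(v,S)$, with alternatives $a_i$. Write $y_i$ for the choice of $v$ from $x_i$. For $b\ne a_i$, the tastes under which $b$ beats $a_i$ in $x_i$ form an open or closed homogeneous halfspace $D_{i,b}$. Give it colour $i$. Then $B(v)=\{i:y_i\ne a_i\}$, and we designate $D_i(v)=D_{i,y_i}$.

Choose a linear form that vanishes at no nonzero point of the finite support of $v$. Rescale those points by positive factors so that the form equals $\pm1$. The support now lies in two affine hyperplanes and the origin. On each of these three parts, the sets $D_{i,b}$ are traces of open halfspaces of $\mathbb R^3$. We may therefore apply Lemma 4.2 to each part and take the union of the lists.

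*A random experiment.* Choose an integer $t\ge8/\varepsilon$, with $t=O(\varepsilon^{-2}\log(2/\varepsilon))$, such that
$$\eta:=e^{-\varepsilon^2t/128}\le\frac{\varepsilon}{32t}.$$
Let $L\le(2t)^{Ct}/\varepsilon$ bound the list size for a total exceptional mass of $\varepsilon/32$. Put $Q=\lceil32t^2L/\varepsilon\rceil$. We may assume $N\ge32(t+Q)^2/\varepsilon^2$, since otherwise we are done.

By (M1), the event
$$E=\Big\{\frac1N\sum_{i\notin B(v)}S_i\ge\frac\varepsilon2\Big\}$$
has probability at least $\varepsilon/2$. On $E$, at least $\varepsilon N/2$ indices lie outside $B(v)$.

Draw a sequence $W$ of $Q$ independent uniform indices, from $[N]\setminus B(v)$ on $E$ and from $[N]$ otherwise. Independently of $(v,S,W)$, draw $i_1,\dots,i_t$ uniformly and independently from $[N]$. Let $U=\{i_1,\dots,i_t\}$, and let $I$ be the unordered set of all indices drawn. On $E$ we have $B(v)\cap I=B(v)\cap U$.

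For each value of $I$, keep only the halfspaces with colours in $I$. Apply Lemma 4.2 to the measure
$$\nu_I(\cdot)=\mathbb P\big(v\in\cdot,\ E,\ B(v)\cap U\ne\emptyset\ \big|\ I\big).$$
Write $G_I(i,b)$ for the list of $D_{i,b}$, and put $G_I(i,a_i)=\emptyset$.

*One choice often reveals $B(v)\cap U$.* Each of the following events meets $E$ in probability at most $\varepsilon/32$.

1. Two of the $t+Q$ indices coincide. The probability is at most $(t+Q)^2/(\varepsilon N)$.
2. We have $\sum_sS_{i_s}\mathbf 1\{i_s\notin B(v)\}<\varepsilon t/4$. Hoeffding's inequality gives the bound $e^{-\varepsilon^2t/32}$.
3. The set $B(v)\cap U$ is nonempty and lies in none of the lists $G_I(i,y_i)$ with $i\in B(v)\cap U$. This is the exceptional event of Lemma 4.2.
4. The indices are distinct, and one of those lists contains a member of $U\setminus B(v)$.

To bound the last event, condition on $(v,S)$, on $I$, on distinctness, and on the positions and values of the $i_s$ that lie in $B(v)$. This fixes the lists. The remaining indices, of which there are at least $Q$, form a uniformly random arrangement of $I\setminus B(v)$. The probability is thus at most $t^2L/Q$.

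So with probability at least $\varepsilon/4$, the event $E$ occurs and none of these four does. In that case $G_I(i_s,y_{i_s})\cap U=B(v)\cap U$ for some $s$. If $B(v)\cap U$ is empty, every $s$ works. By symmetry in $i_1,\dots,i_t$, the following event has probability at least $\varepsilon/(4t)$:
$$i_1,\dots,i_t\text{ are distinct, and }\ \sum_{s=2}^tS_{i_s}\mathbf 1\{i_s\notin G_I(i_1,y_{i_1})\}\ge\frac{\varepsilon t}8.\tag{4.2}$$
Here we used $\varepsilon t/4-1\ge\varepsilon t/8$.

*Masking makes (4.2) rare.* Fix $i_1=i$, $y_{i_1}=y$, $W$ and $S$. Let $\phi_{i,y,W}(S_{-i})$ be the probability of (4.2) over $i_2,\dots,i_t$.

For independent uniform signs, $\phi_{i,y,W}$ has mean at most $\eta$, by Hoeffding's inequality. Changing one sign changes its value by at most $t/N$. By McDiarmid's inequality, it exceeds $2\eta$ with probability at most $\exp(-2\eta^2N/t^2)$.

There are $N^Q$ values of $W$. Applying (M2) to the function $\max_W\phi_{i,y,W}(S_{-i})$, which takes values in $[0,1]$, we conclude that
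$$\frac{\varepsilon}{4t}\le2\eta+N^Q\exp(-2\eta^2N/t^2)+\frac1N.$$
We have $2\eta\le\varepsilon/(16t)$ and $\eta\ge(\varepsilon/2)^C$. The inequality therefore forces $N\le(2Q/\varepsilon)^C$, which is the required bound. ∎

Linear preferences on $\mathbb R^k$ have VC dimension at most $k$, since they act as homogeneous halfspaces on differences of alternatives. Proposition 4.1, Lemma 4.1 and Theorem 3.1 now give the positive half of Theorem 4.2 for $k=4$. Both dimensions are monotone under inclusion of tables. The cases $k<4$ and, by (4.1), $r\le3$ follow.

### 4.2 Non-predictability

**Proposition 4.2.** *For every $N$, Euclidean preferences on $\mathbb R^4$ admit $N$ menus of size $2^N+1$ that are $\frac12$-masked.*

*Proof.* Let $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N$ be independent fair bits. Put $S_i=(-1)^{\alpha_i+\beta_i}$ and
$$u=\sum_j\alpha_j2^{N-j},\qquad w=\sum_j\beta_j2^{j-1},\qquad v=(5^u,5^{-u},5^w,5^{-w}).$$
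Fixing $\alpha_1,\dots,\alpha_i$ and $\beta_i,\dots,\beta_N$ is equivalent to confining $(u,w)$ to an integer rectangle $[u_0,u_1]\times[w_0,w_1]$. The expression
$$5^{-u_1}v_1+5^{u_0}v_2+5^{-w_1}v_3+5^{w_0}v_4$$
is at most $4$ inside the rectangle and at least $5$ outside it. Associate with the rectangle the hyperplane on which this expression equals $9/2$.

Let $o=(1,1,1,1)$, the ideal point for which all bits vanish. Menu $i$ consists of $o$ and its mirror images in the hyperplanes of the $2^N$ rectangles with $\alpha_i\ne\beta_i$. These rectangles are disjoint, and none contains $(0,0)$.

A voter strictly prefers such a mirror image to $o$ if she lies in its rectangle, and strictly prefers $o$ otherwise. She therefore chooses $o$ when $S_i=1$, and the mirror image for her own rectangle when $S_i=-1$. Thus (M1) holds with $a_i=o$ and $\varepsilon=1/2$.

Her choice and $S_i$ are functions of $\alpha_1,\dots,\alpha_i,\beta_i,\dots,\beta_N$. Given these bits, each $S_j$ with $j<i$ involves the free bit $\beta_j$, and each $S_j$ with $j>i$ involves the free bit $\alpha_j$. So (M2) holds with distance zero. ∎

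By Theorem 3.1 and (4.1), prediction fails for $r\ge4$ and for $k\ge5$. This completes the proof of Theorem 4.2.

All choices in the construction are strict. The populations may therefore be smoothed to have densities, so that ties have probability zero, as PSC assumes.

**Applications**

1. *(Expected utility)* With $q$ prizes, utility is affine in $q-1$ probabilities. Any finite menu in $\mathbb R^{q-1}$ can be scaled and translated into the simplex without changing choices. The model is therefore predictable if and only if $q\le5$, although it is identified for every $q$ (Gul and Pesendorfer [2006]).
2. *(Cobb–Douglas)* On positive bundles of $k$ goods, these preferences are linear in logarithms. The coefficients $(v,1)$ obtained from Proposition 4.2 are positive. The model is therefore predictable if and only if $k\le4$.
3. *(Mixed logit)* Multiply the linear menus from Proposition 4.2 by a factor tending to infinity. The logit choice probabilities of the finitely many tastes converge to their deterministic choices. The lower bound passes to the limit, so mixed logit with five unrestricted random coefficients is not predictable.

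## 5 Conclusion

When menus may have any size, being able to learn each individual does not imply being able to predict the population. The masking dimension accounts exactly for the difference. In the standard models, the difference appears when the space of normalised tastes reaches dimension four.

Our methods are not computationally efficient. We also leave open whether the sample complexity in the predictable cases of Theorem 4.2 is polynomial in $1/\varepsilon$. By Theorem 3.1, this is equivalent to a polynomial bound on their masking dimension.

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

A. Aouad and A. Désir. Representing random utility choice models with neural networks. arXiv:2207.12877, 2022.

B. Aronov, S. W. Bae, S. Cabello, O. Cheong, D. Eppstein, C. Knauer, and R. Seidel. Better late than never: the complexity of arrangements of polyhedra. arXiv:2506.03960, 2025.

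P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

S. W. Bae, N. Oliver, and E. Papadopoulou. Higher-order color Voronoi diagrams and the colorful Clarkson–Shor framework. arXiv:2504.06960, 2025.

P. Basu and F. Echenique. On the falsifiability and learnability of decision theories. *Theoretical Economics*, 2020.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

V. Farias, S. Jagabathula, and D. Shah. A nonparametric approach to modeling choice with limited data. *Management Science*, 2013.

F. Gul and W. Pesendorfer. Random expected utility. *Econometrica*, 2006.

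D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

G. Kalai. Learnability and rationality of choice. *Journal of Economic Theory*, 2003.

M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 1994.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

N. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 2010.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 2013.

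[PSC] *Prediction and Stochastic Choice*. Manuscript.

E. Pyrga and S. Ray. New existence proofs for ε-nets. *SoCG*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

## 6 Appendix

### 6.1 Technical

**Lemma 6.1.** *Let $V\subset\mathbb R^3$ be finite, let $o\notin V$, and let $\mathcal D$ be a finite family of open halfspaces that do not contain $o$. There is a planar graph on $V$ in which every nonempty set $V\cap D$, with $D\in\mathcal D$, induces a connected subgraph.*

*Proof.* If $|V|\le4$, take the complete graph. Otherwise, shrink the halfspaces slightly and perturb the points, so that incidences are preserved and no four points of $V\cup\{o\}$ are coplanar.

Start with the edge graph of the polytope $P=\operatorname{conv}(V\cup\{o\})$. It is a planar triangulation. Every point of $V$ not yet in the graph lies inside a tetrahedron $oabc$, where $abc$ is a face not incident to $o$.

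Choose such a tetrahedron, and among its uninserted points take the point $q$ closest to the plane $abc$. Insert $q$ in that face and join it to $a,b,c$. The graph remains planar. No uninserted point lies in the tetrahedron $qabc$, so the other uninserted points of $oabc$ lie in $oqab$, $oqbc$ or $oqac$. We can therefore continue until all points have been inserted.

A halfspace that contains $q$ but not $o$ contains one of $a,b,c$. Thus each point of $V\cap D$ is joined within $D$ to a vertex of $P$. The vertices of a polytope that lie in an open halfspace induce a connected subgraph of its edge graph. Deleting $o$ finishes the proof. ∎

### 6.2 Proofs from Section 3

*Proof of Lemma 3.1.* Put
$$N'=\lceil N/\tau\rceil,\qquad\kappa=\tau/(NN')^2,\qquad T=N'\lceil1/\kappa\rceil.$$
Populations matter only through their distributions on the finite table. The estimators form a compact convex set, on which the risk is convex and continuous. By the minimax theorem, it suffices to show that every finitely supported prior on populations has Bayes risk at most $\tau$. Suppose some prior has larger risk.

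Let $e_t$ be the conditional entropy, in nats, of the bit in a fresh enriched observation, given its index and $t$ earlier observations. Then $e_t\in[0,1]$, and $e_t$ is nonincreasing by exchangeability. So $e_t-e_{t+N'}\le\kappa$ for some $t<T$.

Denote the next $N'$ observations by $(j_r,y_r,\theta_r)$. Let $Z$ consist of the first $t$ observations and the indices $j_1,\dots,j_{N'}$. Given $Z$, let $\Delta_r$ be the Kullback–Leibler divergence of the law of $(y_r,\theta_1,\dots,\theta_{N'})$ from the product of the laws of $(y_r,\theta_r)$ and of the separate bits $\theta_l$, $l\ne r$. By the chain rule,
$$\mathbb E\Delta_r\le\sum_{l\ne r}\Big[\mathrm{Ent}(\theta_l\mid Z)-\mathrm{Ent}\big(\theta_l\mid Z,(y_i,\theta_i)_{i\ne l}\big)\Big]=(N'-1)(e_t-e_{t+N'-1})\le N'\kappa.$$
Hence $\sum_r\Delta_r\le2/N^2$, except with probability at most $\tau/2$.

The variance $V_r=\operatorname{Var}(p_{j_r}\mid Z)$ is at most $1/4$. Its mean is the Bayes risk after $t$ observations, which exceeds $\tau$. Thus $\mathbb P(V_r\ge\tau/2)\ge2\tau$. It follows that, with probability at least $\tau$, at least $\tau N'\ge N$ indices $r$ have $V_r\ge\tau/2$.

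Fix a value of $Z$ with both properties, and keep $N$ such indices. Draw the population and the bits from their conditional law. Given the population, draw $h$ from it, independently of the bits. Then $h(x_{j_r})$ has the same joint law with the bits as $y_r$ does.

Write $\bar p_r=\mathbb E[p_{j_r}\mid Z]$. Independently for each $r$, let $S_r=2\theta_r-1$ with probability $1/2$, and otherwise let $S_r$ be a fresh sign of mean $1-2\bar p_r$. Each $S_r$ is uniform, and
$$\mathbb E\big[S_r\mathbf 1\{h(x_{j_r})=a_{j_r}\}\mid Z\big]=\tfrac12\mathbb E\big[(2p_{j_r}-1)p_{j_r}\mid Z\big]+\tfrac12(1-2\bar p_r)\bar p_r=V_r\ge\frac\tau2.$$
By Pinsker's inequality, (M2) holds with distance at most $\sqrt{\Delta_r/2}\le1/N$. These $N$ menus are therefore $\frac\tau2$-masked, contrary to the hypothesis. ∎

### 6.3 Proofs from Section 4

*Proof of Lemma 4.1.* Let $d=VC(\mathcal P)$, and let $F$ be a pseudo-cube in the table on $N$ menus. For every $I\subset[N]$ and every restriction $y_I$ of a member of $F$, fix a preference $e(I,y_I)\in\mathcal P$ that makes those choices.

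Fix $y\in F$, and consider the comparisons "$y_i$ beats $b$ in menu $i$", for $b\ne y_i$. The sets of comparisons violated by members of $\mathcal P$ have VC dimension at most $d$. Given any distribution on comparisons, there is a $\frac13$-net of size at most $s=O(d+1)$ (Haussler and Welzl [1987]). Let $I$ be the set of menus that the net involves. Then $e(I,y_I)$ satisfies comparisons of total mass at least $2/3$.

By the minimax theorem, some distribution on sets $I$ of size at most $s$ makes $e(I,y_I)$ satisfy each comparison with probability at least $2/3$. The dual VC dimension is less than $2^{d+1}$ (Assouad [1983]). The VC uniform convergence theorem therefore gives $r=O(2^d)$ sets $I_1,\dots,I_r$ such that each comparison is satisfied by a strict majority of the corresponding preferences.

Hence $y$ is determined by $(I_1,\dots,I_r)$ and its restriction to their union. There are at most $(N+1)^{rs}$ such tuples. For each tuple, the fibres of the restriction map are pseudo-cubes in the remaining coordinates, so there are at most $|F|2^{rs-N}$ restrictions. Counting the members of $F$ gives $2^N\le(2N+2)^{rs}$, which bounds $N$. ∎

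*Proof of Lemma 4.2.* Let $\lambda(D)$ be the mass of the points for which $D$ is designated. Let $\lambda(D,c)$ be the mass of those among them with $c\in B(v)$. Then
$$\sum_D\lambda(D)\le t,\qquad\sum_c\lambda(D,c)\le t\lambda(D).$$
For a number $\theta\in(0,1)$ to be chosen, put
$$G(D)=\{c:\lambda(D,c)>\theta\lambda(D)\}.$$
Each list has size at most $t/\theta$. Suppose the points that fail the conclusion have mass greater than $\beta$. We ignore points of mass zero, and we will construct a planar graph of minimum degree at least six.

*Step 1: cycles.* For a failing point $v$, draw an arc from $c\in B(v)$ to each member of $B(v)\setminus G(D_c(v))$. Every vertex has an outgoing arc. There are no loops, because $\theta<1$. So there is a cycle $c_1(v),\dots,c_\ell(v)$ with $2\le\ell\le t$.

Assign to each colour an independent uniform *class* in $\{0,\dots,t\}$. With probability at least $(t+1)^{-t}$, each $c_s(v)$ receives class $s$ and all other members of $B(v)$ receive class $0$. We may thus fix $\ell$ and the classes so that this holds on a set $V_0$ of mass at least
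$$\beta_0=\frac{\beta}{t(t+1)^t}.$$
Let $\mathbb P$ be $\nu$ conditioned on $V_0$. Write $D^s=D_{c_s(v)}(v)$, and read $s$ modulo $\ell$. Since $c_{s+1}\notin G(D^s)$,
$$\mathbb P(D^s=D,\ c_{s+1}=c)\le\theta\lambda(D)/\beta_0\qquad\text{for all }D,c.\tag{6.1}$$

*Step 2: symbols.* Let $\Omega$ consist of $0$, the elements of $[22]$, and the two-element subsets of $[22]$. Put $R=|\Omega|$. Give each colour an independent uniform *symbol* in $\Omega$. Each halfspace inherits the class and symbol of its colour. The *word* $\omega(v)\in\Omega^\ell$ lists the symbols of $c_1(v),\dots,c_\ell(v)$. A point of $V_0$ has exactly one colour in each class $s\in[\ell]$, so:

$(*)$ If $v\in V_0$ lies in a halfspace of class $s\in[\ell]$, then $\omega_s(v)$ is the symbol of that halfspace.

For words $w,w'$ that differ only in position $s+1$, put
$$\delta(w,w')=\sum_D\big|\mathbb P(\omega=w,\,D^s=D)-\mathbb P(\omega=w',\,D^s=D)\big|.$$
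Fix the symbols of all colours outside class $s+1$. The difference for $D$ is then $\sum_cp_{D,c}\zeta_c$, where the $\zeta_c\in[-1,1]$ are independent with mean zero, and
$$p_{D,c}=\mathbb P(D^s=D,\ c_{s+1}=c,\ \omega_j=w_j\text{ for }j\ne s+1).$$
By (6.1) and Cauchy–Schwarz, the expectation over symbols satisfies
$$\mathbb E\,\delta(w,w')\le\sum_D\Big(\frac{\theta\lambda(D)}{\beta_0}\,\mathbb P(D^s=D)\Big)^{1/2}\le\Big(\frac{\theta t}{\beta_0}\Big)^{1/2}.$$

There are at most $tR^{t+1}$ such pairs of words. Put $\xi=R^{-t}/(8t)$, and define $\theta$ by
$$tR^{t+1}(\theta t/\beta_0)^{1/2}=\xi.$$
This gives $t/\theta\le(2t)^{Ct}/\beta$, as required. We can now fix the symbols so that every $\delta(w,w')$ is at most $\xi$.

The probabilities of any two words differ by at most $t\xi$, so each is at least $R^{-t}/2$. Let $\mathbb P_w$ be the conditional law given $\omega=w$. If $w,w'$ differ only in position $s+1$, the laws of $D^s$ under $\mathbb P_w$ and $\mathbb P_{w'}$ are within $2\xi R^t=1/(4t)$ in total variation.

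*Step 3: chains.* For $a<b$ in $[22]$, put $e=\{a,b\}$. Consider the following sequence of $2\ell$ words, where exponents denote repetition:
$$a^\ell,\ \ a^{\ell-1}e,\ \dots,\ ae^{\ell-1},\ \ be^{\ell-1},\ \dots,\ b^{\ell-1}e,\ \ b^\ell.$$
An *$ab$-chain* is a sequence of points of $V_0$ with these words, such that whenever a step changes position $s+1$, its two points share the halfspace $D^s$. The shared halfspaces have symbol $a$ in the first half and symbol $b$ in the second half. The middle step changes position $1$, and its shared halfspace $D^\ell$ has symbol $e$.

Couple the laws $\mathbb P_w$ of consecutive words so that the required halfspaces agree with probability at least $1-1/(4t)$. Glue these couplings into a Markov chain, and weight each $ab$-chain by its probability. The $ab$-chains have total weight at least $1/2$. Those with a given endpoint $v$ have weight at most $\mathbb P_{\omega(v)}(v)$. The total weight over all pairs is at least $\frac12\binom{22}2>110$.

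Whenever an endpoint has remaining chains for at most five pairs $\{a,b\}$, delete all of its chains. The total weight deleted is at most
$$5\sum_{a=1}^{22}\sum_v\mathbb P_{a^\ell}(v)=110.$$
So some chains remain, and each of their endpoints has remaining chains for at least six different pairs.

*Step 4: planarity.* Let $V$ be the set of points on the remaining chains, and let $\mathcal D$ be their shared halfspaces. Take a point $o\in V_0$ with word $0^\ell$. It is not in $V$, and by $(*)$ it lies in no member of $\mathcal D$. Take the planar graph given by Lemma 6.1.

Label each point of $V$ by the first symbol of its word. This is the only element of $[22]$ that occurs as a symbol in the word. Call a connected component of the subgraph induced by one label a *piece*.

By $(*)$, a member of $\mathcal D$ with symbol $a$ meets $V$ only in points labelled $a$, so those points lie in one piece. Each half of a chain therefore lies in one piece. It follows that every piece contains an endpoint.

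Consider a piece with label $a$, and a chain from one of its endpoints to label $b$. By $(*)$, the middle halfspace of the chain meets $V$ only in points labelled $a$ or $b$. These points form a connected set that meets the piece and contains a point labelled $b$. The piece is therefore adjacent to a piece with label $b$.

This holds for at least six values of $b$. Contracting every piece and removing parallel edges gives a finite simple planar graph of minimum degree at least six, which contradicts Euler's formula. ∎
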